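# A short proof of heteroclinic switching between chimeras in three pairs of phase oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bick showed that three pairs of identical phase oscillators with nonpairwise coupling support a heteroclinic cycle between weak chimeras. We give a short proof for phase lag $\alpha=\pi/2$ and $0<-r<2K$, where $r$ is the amplitude of the second harmonic and $K$ the coupling strength. One identity and one inequality yield the chimeras, their saddle type, and all connections, without the original restriction $K<1/4$. An explicit Lyapunov function then replaces return maps. It gives a neighborhood that is attracted to the cycle and in which almost every trajectory switches forever in the prescribed order. Existence and asymptotic stability extend to an explicit open set of parameters.

---

Identical oscillators in a symmetric network need not rotate at the same average speed. Invariant sets on which some of them share a frequency and others do not are called weak chimeras [1]. Bick [2] found a network of six phase oscillators in which six weak chimeras are saddles of a heteroclinic cycle, so that the pattern of fast and slow oscillators changes over time. His proof uses symmetry to reduce to two chimeras. It bounds their frequencies by comparison with the uncoupled network, linearizes at each, and excludes further equilibria on two invariant lines. The same steps give the cycle for an open set of parameters [3]. Attraction, which is predicted in [2] for $K<-r$, was established by Bick and Lohse [4] using $C^1$ linearization under nonresonance conditions, Poincaré maps, and stability criteria for transition matrices.

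Here we obtain existence and attraction directly from the equations of motion. First, for $\alpha=\pi/2$ and $0<-r<2K$, an identity for the velocity of each oscillator displays the frequencies exactly, and a single inequality treats all six saddles and their connections together. Second, we observe that the cycle is the common zero set of two products whose growth rates do not involve $K$. This proves attraction in a few lines and also fixes the order in which nearby trajectories switch. Third, we extend existence and asymptotic stability to the open parameter set (11). The proofs use only elementary facts about ordinary differential equations.

We use the network and notation of [2]. Oscillator $k\in\{1,2\}$ of population $\sigma\in\mathbb Z/3\mathbb Z$ has phase $\theta_{\sigma,k}\in\mathbf T=\mathbb R/2\pi\mathbb Z$. Put $\psi_\sigma=\theta_{\sigma,2}-\theta_{\sigma,1}$, and let $\phi=\psi_\sigma$ for $k=1$ and $\phi=-\psi_\sigma$ for $k=2$. The dynamics are

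$$
\dot\theta_{\sigma,k}=\omega+\sin(\phi+\alpha)+r\sin(2\phi+2\alpha)+K\big[G(\phi,\psi_{\sigma+1})-G(\phi,\psi_{\sigma-1})\big],\tag{1}
$$

where $G(\phi,\psi)=\cos(\phi+\alpha+\psi)+\cos(\phi+\alpha-\psi)=2\cos\psi\cos(\phi+\alpha)$.

A population is *locked* if it is in state S ($\psi_\sigma=0$) or D ($\psi_\sigma=\pi$). A word such as DSS denotes the set where the three populations are in the listed states. It is *mixed* if it contains both letters. An invariant set is a *weak chimera* if, along each of its trajectories, two oscillators have the same average frequency $\lim_{t\to\infty}\theta_{\sigma,k}(t)/t$ (with phases lifted to $\mathbb R$) and a third has a different one. As in [2], saddles, connections, and stability refer to the flow of the phase differences $\psi\in\mathbf T^3$.

***The cycle from one inequality.—*** The main result of [2] is the case $K<1/4$ of the following statement.

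*Let $\alpha=\pi/2$ and $0<-r<2K$. The six mixed words are weak chimeras of (1). Each is a hyperbolic saddle with two stable directions and one unstable direction, and they form the heteroclinic cycle*

$$
\mathrm{DSS}\to\mathrm{DDS}\to\mathrm{SDS}\to\mathrm{SDD}\to\mathrm{SSD}\to\mathrm{DSD}\to\mathrm{DSS}.\tag{2}
$$

To prove this, set

$$
x_\sigma=\cos\psi_\sigma,\qquad d_\sigma=x_{\sigma+1}-x_{\sigma-1},\qquad h_\sigma=4Kd_\sigma+4rx_\sigma .
$$

For $\alpha=\pi/2$ the right-hand side of (1) is $\omega+\cos\phi-r\sin2\phi-2Kd_\sigma\sin\phi$. In other words,

$$
\dot\theta_{\sigma,k}=\omega+x_\sigma+\tfrac{(-1)^k}{2}\,h_\sigma\sin\psi_\sigma,
\qquad\text{so}\qquad
\dot\psi_\sigma=h_\sigma\sin\psi_\sigma.\tag{3}
$$

If the two neighbors of population $\sigma$ are locked in different states, $x_{\sigma+1}=-x_{\sigma-1}=\varepsilon\in\{\pm1\}$, then

$$
\varepsilon h_\sigma\ge 8K-4|r|>0\qquad\text{for every }\psi_\sigma.\tag{4}
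$$

First, by (3) a locked population stays locked. Both of its oscillators rotate at frequency $\omega+1$ in state S and $\omega-1$ in state D, whatever the other populations do. So every mixed word is a weak chimera.

Second, all sines vanish at a mixed word, so the Jacobian there is $\operatorname{diag}(x_\sigma h_\sigma)$. The population whose letter occurs only once has $d_\sigma=0$ and eigenvalue $4r<0$. Of the other two, one agrees with its successor ($x_\sigma=\varepsilon$) and one with its predecessor ($x_\sigma=-\varepsilon$). By (4) their eigenvalues are positive and negative, respectively.

Third, lock the neighbors of $\sigma$ in different states and let $\sigma$ be unlocked. By (4), the solution of

$$
\dot x_\sigma=-(1-x_\sigma^2)h_\sigma\tag{5}
$$

runs monotonically from $\varepsilon$ at $t=-\infty$ to $-\varepsilon$ at $t=+\infty$. Thus *the population leaves the state of its successor and adopts that of its predecessor*. The six choices of $(\sigma,\varepsilon)$ are the six arrows of (2). This completes the proof.

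***Products of order parameters give attraction.—*** Each arrow of (2) consists of two trajectories, exchanged by $\psi_\sigma\mapsto-\psi_\sigma$. Let $\Gamma\subset\mathbf T^3$ be the union of these trajectories and the six saddles. By the third step, $\Gamma$ is exactly the set where some population is in state S and some population is in state D. It is therefore the common zero set of the nonnegative products $P_\pm=\prod_\sigma(1\pm x_\sigma)$. (In terms of the Kuramoto order parameters $R_\sigma$, the factors are $2R_\sigma^2$ and $2-2R_\sigma^2$.) Equivalently, $\Gamma$ is the zero set of

$$
L=\tfrac12(P_++P_-)=1+x_1x_2+x_2x_3+x_3x_1 .\tag{6}
$$

*Let $\alpha=\pi/2$ and $0<-r<2K$. Then $\Gamma$ is asymptotically stable. Every trajectory with $L(0)<7/8$ satisfies*

$$
L(t)\le L(0)\,e^{-|r|(7-8L(0))t}\qquad(t\ge0).\tag{7}
$$

Indeed, (5) gives $\frac{d}{dt}(1\pm x_\sigma)=(1\pm x_\sigma)(x_\sigma\mp1)h_\sigma$, and hence

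$$
\dot P_\pm=m_\pm P_\pm,\qquad m_\pm=\sum_\sigma(x_\sigma\mp1)h_\sigma .\tag{8}
$$

Since $\sum_\sigma d_\sigma=\sum_\sigma x_\sigma d_\sigma=0$, the coupling between populations cancels from $m_\pm$. With $s=x_1+x_2+x_3$ we have $\sum_\sigma x_\sigma^2=s^2+2-2L$. Using $s^2\mp s\ge-\frac14$ and $r<0$, we obtain

$$
m_\pm=4r\,(s^2\mp s+2-2L)\le r(7-8L),
\qquad\text{so}\qquad
\dot L\le r(7-8L)L.\tag{9}
$$

Thus $L$ cannot increase while it is below $7/8$, and (7) follows. The sublevel sets of $L$ form a neighborhood basis of $\Gamma$ in the compact torus, so $\Gamma$ is asymptotically stable.

***Switching of nearby trajectories.—*** By (3), the mean of the two instantaneous frequencies in population $\sigma$ is $\omega+x_\sigma$. We therefore label a population S when it is fast ($x_\sigma>0$) and D when it is slow ($x_\sigma<0$).

*Let $\alpha=\pi/2$ and $0<-r<2K$. If $L(0)<7/8$ and no population is initially locked, then the labels change infinitely often and follow the order (2).*

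To see this, note that $x_1x_2+x_2x_3+x_3x_1=L-1<0$ for all $t\ge0$. So at every time some population is fast and some population is slow. In particular, when $x_\sigma=0$ its neighbors have opposite signs, and

$$
\dot x_\sigma=4K(x_{\sigma-1}-x_{\sigma+1})
$$

is nonzero with the sign of $x_{\sigma-1}$. The zeros are therefore isolated and occur in one population at a time. Each moves the labels along one arrow of (2).

Suppose there were only finitely many zeros. The limit set of the trajectory would then be an invariant subset of $\Gamma$ on which no $x_\sigma$ takes both signs. Along every connection some $x_\sigma$ changes sign, so the trajectory would converge to a saddle. At that saddle $x_\sigma h_\sigma>0$ for one $\sigma$. But

$$
\tfrac{d}{dt}\sin\psi_\sigma=x_\sigma h_\sigma\sin\psi_\sigma,\qquad \sin\psi_\sigma(0)\neq0,
$$

so $|\sin\psi_\sigma|$ would grow without bound, which is impossible.

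***From one phase lag to an open set.—*** For general $\alpha$, put $a=2\cos\alpha$, $b=4r\cos2\alpha$, and $c=4K\sin\alpha$. Splitting (1) into its even and odd parts in $\phi$ gives $\dot\theta_{\sigma,k}=\nu_\sigma+\frac{(-1)^k}{2}h_\sigma\sin\psi_\sigma$, where now

$$
\begin{aligned}
h_\sigma&=c\,d_\sigma-a-b\,x_\sigma,\\
\nu_\sigma&=\omega+r\sin2\alpha\cos2\psi_\sigma+x_\sigma\sin\alpha+2Kx_\sigma d_\sigma\cos\alpha .
\end{aligned}\tag{10}
$$

Equations (5) and (8) hold with this $h_\sigma$.

*The mixed words are saddle weak chimeras forming the cycle (2), and $\Gamma$ is asymptotically stable, whenever*

$$
|a|<b<2c-|a|.\tag{11}
$$

This is an open condition on $(\alpha,K,r)$, and at $\alpha=\pi/2$ it reads $0<-r<2K$.

For existence, (4) becomes $\varepsilon h_\sigma\ge\mu:=2c-|a|-b>0$. At a mixed word, the population whose letter occurs only once has eigenvalue $-b-ax_\sigma<0$. So the saddles and connections are obtained as before. For the frequencies, note that $x_\sigma d_\sigma$ equals $0$ for that population and $2$ and $-2$ for the other two. By (10), its frequency differs from the mean of theirs by $\pm2\sin\alpha$, which is nonzero because $c>0$. Hence each mixed word is a weak chimera.

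For stability, the coupling again cancels from (8), leaving

$$
m_\pm=b\sum_\sigma(1-x_\sigma^2)-(b\mp a)\sum_\sigma(1\mp x_\sigma).
$$

We have $\dot L\le mL$ for the continuous function $m=\max(m_+,m_-)$. This function may now be positive on parts of $\Gamma$, so we integrate it in time. On $\Gamma$ both sums $\sum_\sigma(1\mp x_\sigma)$ are at least $2$. Along a trajectory in $\Gamma$ at most one population is unlocked, and its coordinate moves monotonically in $[-1,1]$ with $|\dot x_\sigma|\ge\mu(1-x_\sigma^2)$. Every trajectory in $\Gamma$ therefore satisfies

$$
\int_0^T m\,dt\le\frac{2b}{\mu}-2(b-|a|)T .
$$

Fix $T$ so that the right-hand side equals $-2$. By continuous dependence and compactness, there is $\delta>0$ such that the integral is at most $-1$ whenever $L(0)<\delta$. For these initial conditions $L(T)\le e^{-1}L(0)$, and by induction $L(nT)\le e^{-n}L(0)$. Between consecutive multiples of $T$, the function $L$ grows by at most the factor $e^{T\max|m|}$. This proves asymptotic stability.

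***Discussion—*** The existence proof keeps the phase differences and invariant circles of [2]. On those circles, the factor $\sin\psi_\sigma$ and the link between eigenvalues and connections already appear in [2,3]. It is also remarked in [3] that evaluating the frequencies would improve the bound on $K$. Writing (3) on the whole phase space makes the symmetry reduction, the frequency estimate, and the separate treatment of DSS and DDS unnecessary.

The larger saving concerns attraction. Asymptotic stability for $b>|a|$ is due to Bick and Lohse [4], who also prove instability results that we do not reproduce. At $\alpha=\pi/2$, equations (8) and (9) replace their linearizing coordinates, cross sections, and transition matrices, and they add an explicit domain of attraction and a rate. The numerical findings of [2] on noise, broken symmetry, and larger networks are not addressed here.

The function $L$ has close relatives in evolutionary game theory. Products that vanish on invariant faces, and time averages of their growth rates, are standard tools there under the name of average Lyapunov functions [5]. If population $\sigma$ independently chose S with probability $R_\sigma^2$ and D otherwise, then $1-L/4$ would be the probability of a mixed word. Such total probabilities serve as Lyapunov functions for two-player replicator dynamics in the work of Biggar and Shames [6] and Biggar and Papadimitriou [7]. Attracting cycles in games with more players are treated in [8]. Those theorems do not apply directly to (5), because $h_\sigma$ depends on $x_\sigma$ itself. At $\alpha=\pi/2$ this dependence is the sole source of the decay in (9): the second harmonic draws trajectories toward $\Gamma$, and the nonpairwise coupling carries them around it.

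---

[1] P. Ashwin and O. Burylko, *Weak chimeras in minimal networks of coupled phase oscillators*, Chaos **25**, 013106 (2015).

[2] C. Bick, *Heteroclinic switching between chimeras*, Phys. Rev. E **97**, 050201(R) (2018); arXiv:1703.03274.

[3] C. Bick, *Heteroclinic dynamics of localized frequency synchrony: Heteroclinic cycles for small populations*, J. Nonlinear Sci. **29** (2019); arXiv:1810.06715.

[4] C. Bick and A. Lohse, *Heteroclinic dynamics of localized frequency synchrony: Stability of heteroclinic cycles and networks*, J. Nonlinear Sci. **29** (2019); arXiv:1810.06716.

[5] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, Cambridge, 1998).

[6] O. Biggar and I. Shames, *The attractor of the replicator dynamic in zero-sum games*, Proc. Mach. Learn. Res. **237** (2024); arXiv:2302.00253.

[7] O. Biggar and C. Papadimitriou, *Sink equilibria and the attractors of learning in games*, arXiv:2502.07975 (2025).

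[8] O. Biggar and C. Papadimitriou, *Computing stable limit cycles of learning in games*, arXiv:2602.11315 (2026).
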